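\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\bA{{\mathbb A}}
\def\bS{{\mathbb S}}
\def\bM{{\mathbb M}}
\def\bI{{\mathbb I}}
\def\bfu{{\bf u}}
\def\bff{{\bf f}}
\def\one{{\bf 1}}
\def\calE{{\mathcal E}}
\def\calT{{\mathcal T}}
\def\calL{{\mathcal L}}
\def\eps{\varepsilon}
\def\nnz{\mathrm{nnz}}
\def\tO{\widetilde O}

\title[Approximate inverses for fractional powers]
{Linear-Size Approximate Inverses for Fractional Powers of Sparse Diagonally Dominant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the system $\bA^\alpha\bfu=\bff$, $0<\alpha<1$, where $\bA$ is a symmetric, positive definite and diagonally dominant $N\times N$ matrix with a bounded number of nonzero entries per row. To reach a given relative accuracy, methods based on rational approximation solve a number of shifted systems that grows with the condition number $\kappa$. We prove that the cost of a solve need not depend on $\kappa$. For $0<\eps\le1/2$ there is a symmetric matrix $G$ with $(1-\eps)\bA^{-\alpha}\le G\le(1+\eps)\bA^{-\alpha}$ that can be applied in $O(N\log^3(1/\eps))$ exact arithmetic operations. The constant depends only on the number of nonzeros per row, and not on $\alpha$ or on the size of the entries. The same holds for multiplication by $\bA^\alpha$, and in the presence of a diagonal mass matrix with comparable entries. The operator $G$ is built once, by a randomized setup that takes $N\eps^{-O(1)}\log^{O(1)}(N\kappa)$ operations.
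\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Let $\calL u=-\nabla\cdot(a\nabla u)+cu$ be a self-adjoint and positive definite elliptic operator in a bounded domain of $\R^d$. For $0<\alpha<1$, define $\calL^\alpha$ through the eigenfunction expansion of $\calL$. A discretization of $\calL^\alpha u=f$ leads to the system
\begin{equation}\label{eq:system}
\bA^\alpha\bfu=\bff,\qquad \bA\in\R^{N\times N}.
\end{equation}
Here $\bA$ is sparse, symmetric and positive definite (SPD), whereas $\bA^\alpha$ is dense. Fractional powers of weighted graph Laplacians play the same role in models of nonlocal diffusion on networks \cite{BBDS}.

For $\alpha=1$ a solver is called optimal if, once it has been set up, it reduces the error in the energy norm by a prescribed factor in $O(N)$ operations. It is called robust if the constant does not depend on the coefficients. Harizanov, Lazarov, Margenov, Marinov and Vutov \cite{HLMMV} sought a robust solver of optimal complexity for \eqref{eq:system}. Their method uses a best uniform rational approximation (BURA) of degree $k$ and requires $k+1$ sparse solves. It is optimal for fixed $k$. To keep the relative error fixed, however, $k$ must grow with the condition number of $\bA$, and hence with mesh refinement and with the contrast of the coefficients.

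It is natural to ask whether this growth belongs to the problem or only to the method. We show that for sparse diagonally dominant matrices it belongs to the method.

\subsection{The algebraic problem}

We work with the following class of matrices.

\begin{assumption}\label{as:main}
$\bA=\bM^{-1/2}\bS\bM^{-1/2}$, where, for some $\Delta\ge2$:
\begin{enumerate}
\item $\bS$ is SPD, has at most $\Delta$ nonzero entries in each row, and satisfies $\bS_{ii}\ge\sum_{j\ne i}|\bS_{ij}|$ for all $i$;
\item $\bM$ is a positive diagonal matrix with $\max_i\bM_{ii}\le\Delta\min_i\bM_{ii}$.
\end{enumerate}
\end{assumption}

The basic case is $\bM=\bI$. Nothing is assumed about the magnitudes of the entries of $\bS$, and no mesh is needed. The class contains the three-, five- and seven-point schemes with arbitrary coefficient jumps and arbitrary anisotropy along the axes. It contains lumped-mass linear finite elements with a scalar coefficient on quasi-uniform meshes without obtuse (dihedral) angles. It also contains all nonsingular principal submatrices of weighted graph Laplacians of bounded degree.

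We write $\nnz$ for the number of nonzeros of $\bS$. Let $[\lambda_-,\lambda_+]$ be a known interval that contains the spectrum of $\bA$, with $\kappa=\lambda_+/\lambda_-\ge2$. Inequalities between symmetric matrices are understood in the sense of quadratic forms. We look for a symmetric $G$ such that
\begin{equation}\label{eq:goal}
(1-\eps)\bA^{-\alpha}\le G\le(1+\eps)\bA^{-\alpha}.
\end{equation}
This is equivalent to the relative error bound
\begin{equation}\label{eq:energy}
\|G\bff-\bfu\|_{\bA^\alpha}\le\eps\|\bfu\|_{\bA^\alpha}\quad\mbox{for all }\bff,
\end{equation}
where $\|\bfu\|^2_{\bA^\alpha}=\bfu^T\bA^\alpha\bfu$. Costs are counted in exact operations on real numbers. The letter $C$ denotes absolute constants.

\subsection{Overview of earlier methods}

We group the known approaches as follows. In this comparison $\Delta$ is fixed.

\begin{itemize}
\item[\bf A1] \emph{Rational approximation.}
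In the norm \eqref{eq:energy}, the estimate of \cite{HLMMV} gives a relative error of order $\kappa^{1-\alpha}e^{-2\pi\sqrt{(1-\alpha)k}}$. Quadrature methods \cite{BP}, the extension method \cite{CNOS} and the pseudo-parabolic method \cite{Vab} are rational approximations as well, see \cite{Hof,HLM}. Relative accuracy $\eps$ on $[\lambda_-,\lambda_+]$ can be reached with degree $O(\log\kappa\,\log(1/\eps))$, see \cite{BBL}. For $\alpha=1/2$ Zolotarev's explicit solution shows that this degree is necessary \cite{Akh}. With an optimal solver for each shift, the cost is
\begin{equation}\label{eq:old1}
O\big(N\log\kappa\,\log^2(1/\eps)\big).
\end{equation}
A later version of BURA \cite{HLMMP} achieves the absolute error $\eps\lambda_-^{-\alpha}\|\bff\|$ with a degree independent of $\kappa$. This is weaker than \eqref{eq:goal}. If $\bff$ involves only eigenvalues above $\lambda_-\eps^{-1/\alpha}$, then the zero vector satisfies the same bound.

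\item[\bf A2] \emph{Methods that use several meshes.}
The multilevel preconditioners of \cite{BKM} are spectrally equivalent to a fractional power, but they do not approximate it to a prescribed tolerance. Sparse tensor methods \cite{BMNOSS} and multimesh methods \cite{BB} save work by treating different scales on different meshes. They approximate the differential problem and not a given system \eqref{eq:system}.

\item[\bf A3] \emph{Spectral sparsification.}
Lee, Peng and Spielman \cite{LPS} proved that every symmetric diagonally dominant matrix has an approximate inverse of linear size. This gives the cost $O(N\log(1/\eps))$ for $\alpha=1$. Cheng et al.\ \cite{CCLPT} approximate fractional powers of such matrices at a cost that contains powers of $\log N$, $\log\kappa$ and $1/\eps$. Alternatively, a fractional power of a Laplacian is again a Laplacian \cite{BBDS}, so one may sparsify it by the theorem of Batson, Spielman and Srivastava \cite{BSS} and then use \cite{LPS}. The resulting cost is free of $\kappa$, but it is exponential in the number of digits:
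\begin{equation}\label{eq:old2}
O\big(N\eps^{-2}\log(1/\eps)\big).
\end{equation}
\end{itemize}

We know of no earlier solver satisfying \eqref{eq:goal} on this class whose cost is linear in $N$, independent of $\kappa$ and polynomial in $\log(1/\eps)$.

\subsection{Our approach and main result}

\begin{theorem}\label{th:main}
Let $\bA$ satisfy Assumption \ref{as:main}, and let $0<\alpha<1$, $0<\eps\le1/2$. There are symmetric matrices $B$ and $G$ with
$$
(1-\eps)\bA^{\alpha}\le B\le(1+\eps)\bA^{\alpha},\qquad
(1-\eps)\bA^{-\alpha}\le G\le(1+\eps)\bA^{-\alpha},
$$
each of which can be applied to a vector in at most
$$
C\,\nnz\,\log^2\!\Delta\;\log^3(1/\eps)
$$
operations. The data that define $B$ and $G$ can be computed, with high probability, in $\nnz\cdot\eps^{-C}\log^C(N\Delta\kappa)$ operations.
\end{theorem}

Thus the factor $\log\kappa$ in \eqref{eq:old1} can be replaced by $\log(1/\eps)$. This is a gain whenever $\log\kappa\gg\log(1/\eps)$. Compared with \eqref{eq:old2}, the dependence on the accuracy improves exponentially. As in \cite{LPS}, the linear bound refers to the solve and not to the setup.

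We start from a rational function of high degree and evaluate the sum of its partial fractions without solving the shifted systems one by one in full. Think of $\bS$ as an electrical network. For a shift $t$, edges much weaker than $t$ contribute an explicit term, and small sets joined by very strong edges act as single nodes. Outside the large stiff regions this leaves a reduced problem. For fixed $\Delta$, each edge takes part in only $O(\log^2(1/\eps))$ reduced problems.

The difficulty lies in the large stiff regions. They carry low frequencies, so they cannot be contracted. They may also touch the reduced problem at most of its nodes, so eliminating and sparsifying them would cost $\eps^{-2}$ per node. We prove that they interact with the rest of the network only through certain weighted means, which we call hub values. Moreover, \emph{all shifts together} need only $O(\eps^2N)$ different hub values. One sparsifier with $O(N)$ edges then accounts for the stiff regions at every shift.

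Several ingredients are classical. Contracting strong edges and discarding weak ones, scale by scale, is a standard device for weighted graphs \cite{BK}. We also use static condensation \cite{Guy}, the double cover of \cite{Gre}, the ground state transform and the Newton--Schulz iteration. The new step is the construction and counting of the hubs.

Section \ref{sec:strategy} reduces the approximation of $\bA^\alpha$ to a statement about graphs. This statement is proved in Sections \ref{sec:decomp} and \ref{sec:impl}. The inverse is treated in Section \ref{sec:inverse}.

\section{Solution strategy}\label{sec:strategy}

For numbers, quadratic forms or symmetric matrices we write $X\approx_\eps Y$ if $e^{-\eps}Y\le X\le e^\eps Y$.

\subsection{Rational approximation with relative accuracy}

The degree of the approximation will affect only the setup. What matters for the solve is the number of poles per octave.

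\begin{lemma}\label{l:rational}
For $0<\eps\le1/2$ there is a rational function
\begin{equation}\label{eq:r}
r(\lambda)=\sum_{t\in\calT}\rho_t\frac{\lambda}{\lambda+t},\qquad t>0,\quad\rho_t>0,
\end{equation}
such that $r(\lambda)\approx_\eps\lambda^\alpha$ on $[\lambda_-,\lambda_+]$. Every interval $[\tau,2\tau]$ contains at most $C\log(1/\eps)$ of the shifts $t$, and $|\calT|\le C\log(1/\eps)\log(\kappa/\eps)$.
\end{lemma}

\begin{proof}
We have $\lambda^\alpha=\int_0^\infty\frac{\lambda}{\lambda+t}\,d\rho(t)$ with $d\rho=\frac{\sin\pi\alpha}{\pi}t^{\alpha-1}dt$. Put $t_-=\eps\lambda_-$, and let $t_+$ be the first number $2^jt_-$ that exceeds $\lambda_+/\eps$. Then
$$
\frac{\lambda}{\lambda+t}\approx_\eps\frac{\lambda}{\lambda+t_-}\quad(t\le t_-),\qquad
\frac{\lambda}{\lambda+t}\approx_\eps\frac{t_+}{t}\,\frac{\lambda}{\lambda+t_+}\quad(t\ge t_+).
$$
Hence each tail of the integral can be replaced by one partial fraction.

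On each of the remaining octaves $[\tau,2\tau]$ use the $k$-point Gauss rule for $\rho$, whose weights are positive. Let $\xi=(3\tau/2-t)/(\lambda+3\tau/2)$, so that $|\xi|\le1/3$. The function $(1-\xi^{2k})/(\lambda+t)$ is a polynomial in $t$ of degree $2k-1$, and it is integrated exactly. Therefore the rule and the integral of $1/(\lambda+t)$ differ by at most the factor $(1-9^{-k})^{-1}$. Take $k=O(\log(1/\eps))$.
\end{proof}

\subsection{Reduction to weighted graphs}

Consider a graph $(V,E)$ with $n$ vertices, edge weights $w_e>0$ and vertex masses $m_x>0$. For an edge $e=\{x,y\}$ with a fixed orientation put $\nabla_ev=v_x-v_y$. The Laplacian $L$ is the matrix of the form $\sum_ew_e(\nabla_ev)^2$. Any quadratic form of this type is called a \emph{Laplacian form}. Let $M=\mathrm{diag}(m_x)$ and $\|v\|^2=v^TMv$. The mass of a set $Q$ of vertices is denoted by $m(Q)$. Define
\begin{equation}\label{eq:K}
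F_t(u,v)=t^{-1}v^TLv+\|u-v\|^2,\qquad K_t(u)=\min_vF_t(u,v).
\end{equation}
With $\widehat L=M^{-1/2}LM^{-1/2}$, the matrix of $K_t$ is $M^{1/2}\widehat L(\widehat L+t\bI)^{-1}M^{1/2}$.

Now let $\bA$ satisfy Assumption \ref{as:main}. Scale $\bS$ and $\bM$ by the same factor so that $1\le\bM_{ii}\le\Delta$. For each index $i$ take two vertices $i^+,i^-$ of mass $\bM_{ii}$. If $\bS_{ij}<0$, join $i^+$ to $j^+$ and $i^-$ to $j^-$. If $\bS_{ij}>0$ and $i\ne j$, join $i^+$ to $j^-$ and $i^-$ to $j^+$. These edges have weight $|\bS_{ij}|$. Finally, join $i^+$ to $i^-$ with weight $\frac12(\bS_{ii}-\sum_{j\ne i}|\bS_{ij}|)$ whenever this number is positive.

This graph has $n=2N$ vertices, at most $\nnz$ edges, and degrees at most $\Delta$. The isometry $J\bfu=(\bfu,-\bfu)/\sqrt2$ satisfies $LJ=J\bS$ and $MJ=J\bM$. Consequently,
\begin{equation}\label{eq:cover}
\bfu^Tr(\bA)\bfu=\sum_{t\in\calT}\rho_tK_t(J\bM^{-1/2}\bfu).
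\end{equation}
The approximation of $\bA^\alpha$ is thereby reduced to the following result.

\begin{theorem}\label{th:sum}
Suppose that all degrees are at most $\Delta$ and $1\le m_x\le\Delta$. Let $\calT\subset(0,\infty)$ be a finite set with at most $q$ points in each interval $[\tau,2\tau]$. Let $\rho_t>0$ and $0<\eps\le1/2$. Then there is a quadratic form $\mathcal B\approx_\eps\sum_t\rho_tK_t$ whose matrix can be applied in
$$
C(n+|E|)\,q\log^2(\Delta q/\eps)
$$
operations. It can be set up, with high probability, in $|\calT|(n+|E|)\eps^{-C}\log^C(n\Delta q|\calT|)$ operations.
\end{theorem}

\subsection{Tools from spectral graph theory}

The algorithms in the next lemma are randomized. The symbol $\tO$ hides powers of the logarithms of the problem size and of the inverse failure probability.

\begin{lemma}\label{l:tools}
Let $L$ be a Laplacian of order $n$ with $m$ edges, and let $0<\eps\le1/2$.
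\begin{enumerate}
\item[(a)] {\rm(\cite{BSS,LS})} A Laplacian $L'\approx_\eps L$ with $O(n\eps^{-2})$ edges can be computed in $\tO((m+n)\eps^{-C})$ operations.
\item[(b)] {\rm(\cite[Theorem 2.2]{DKPRS})} The Schur complement $S$ of $L$ onto any set of $k$ vertices is a Laplacian. A Laplacian $S'\approx_\eps S$ with $\tO(k\eps^{-2})$ edges can be computed in $\tO(m+n\eps^{-2})$ operations.
\item[(c)] {\rm(\cite{LPS})} Let $H$ be an SPD matrix that is the sum of $L$ and a nonnegative diagonal matrix. In $\tO(m+n)$ operations one can construct a symmetric operator $H^\sharp\approx_{1/100}H^{-1}$ that is applied in $O(n)$ operations. For $0<\delta\le1/2$ it yields a symmetric operator $\approx_\delta H^{-1}$ that is applied in $O((m+n)\log(1/\delta))$ operations.
\end{enumerate}
\end{lemma}

In \cite{LPS} the operator $H^\sharp$ is built in polynomial time. The faster setup follows by inserting (a) and (b) into that construction. Indeed, \cite[Lemma 5.2]{LPS} finds, in linear expected time, a set of at least $1/40$ of the indices whose principal submatrix is diagonally dominant by a factor of five. Start from $H_1\approx_{\eps_0}H$. Eliminate such a set from $H_i$, and let $H_{i+1}$ approximate the Schur complement with accuracy $\eps_i$. By \cite[Lemma 5.8]{LPS}, this chain gives an approximate inverse of $H$ with accuracy $2\sum\eps_i$ and cost $O(\sum\nnz(H_i)\log(1/\eps_i))$. Take $\eps_i=10^{-3}(i+1)^{-2}$. After a ground vertex is added, (b) and (a) produce matrices with $\nnz(H_i)\le Ci^4(39/40)^in$, so the cost is $O(n)$. The last assertion in (c) is obtained by preconditioned Richardson iteration.

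\section{Decomposition of the partial fractions}\label{sec:decomp}

\subsection{Parameters and a partition of the graph}

We work under the hypotheses of Theorem \ref{th:sum}. Put
$$
p=\lceil C_0\max\{\Delta,q^2,1/\eps\}\rceil,\qquad s=p^{12},\qquad\theta=p^{32},\qquad\Theta=p^{84},
$$
where $C_0$ is a sufficiently large absolute constant. Degrees and masses are at most $p$. At the shift $t$ an edge is called
$$
\mbox{\emph{weak} if }w_e\le p^{-3}t,\qquad
\mbox{\emph{stiff} if }w_e>\theta t,\qquad
\mbox{\emph{rigid} if }w_e>\Theta t.
$$
We abbreviate $\approx_{C/p}$ by $\sim$. The triangle inequality in a Euclidean space gives
\begin{equation}\label{eq:tri}
|\xi-\xi'|^2\le Cp^{-2}|\xi|^2\quad\Longrightarrow\quad|\xi'|^2\sim|\xi|^2.
\end{equation}
We shall use this to modify terms in sums of squares.

For $x\in V$ let $\omega(x)$ be the largest $w$ such that the edges of weight at least $w$ connect $x$ to a component with at least $s$ vertices. If there is no such $w$, put $\omega(x)=0$. The following partition does not depend on the shift.

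\begin{lemma}\label{l:pieces}
The set $\{x:\omega(x)>0\}$ can be partitioned into at most $2n/s$ \emph{pieces}. Each piece $P$ has at most $ps$ vertices and has a root $c$. Every $x\in P$ is joined to $c$ by a path in $P$ whose edges have weight at least $\omega(x)$.
\end{lemma}

\begin{proof}
Grow a forest by scanning the edges in order of decreasing weight. Call a tree big if it has at least $s$ vertices, and small otherwise. Accept an edge if it joins two different trees that are not both big. When two small trees merge into a big one, choose any of its vertices as the root. A big tree keeps its root when it absorbs a small one.

At every moment a small tree is a whole component of the graph of scanned edges. Hence $x$ enters a big tree when an edge of weight $\omega(x)$ is scanned. The path from $x$ to the root then has weights at least $\omega(x)$, and it never changes afterwards.

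From each big tree repeatedly cut off a minimal subtree of descendants with at least $s$ vertices. Such a subtree has at most $1+p(s-1)\le ps$ vertices. These subtrees, together with at most one remainder per big tree, are the pieces. The root of a piece is its top vertex.
\end{proof}

\subsection{The reduced network}

In this subsection and the next we fix a shift $t$. We divide all weights, and the function $\omega$, by $t$, and we omit the index $t$. Let
$$
Z=\{x:\omega(x)>\theta\},\qquad U=V\setminus Z.
$$
Thus $Z$ is the union of those components of the graph of stiff edges that have at least $s$ vertices. We partition $V$ into \emph{cells} of two kinds:
\begin{itemize}
\item a \emph{cluster} is a component of the graph of rigid edges that lies in $U$ (possibly a single vertex);
\item a \emph{group} is a nonempty set $g=P\cap Z$, where $P$ is a piece.
\end{itemize}
For $u\in\R^V$ let $a$ be the function that equals, on each cell, the mass-weighted mean of $u$ over that cell.

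For $z\in g=P\cap Z$, the path in Lemma \ref{l:pieces} consists of stiff edges, so it lies in $g$. In particular, the root $c(g)$ of $P$ belongs to $g$. Let $\calE_g$ be the Laplacian form of the stiff edges inside $g$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:poincare}
(v_z-v_{c(g)})^2\le\frac{ps}{\theta}\,\calE_g(v)=p^{-19}\calE_g(v),\qquad z\in g.
\end{equation}
Let $\calE_Z$ be the Laplacian form of the non-weak edges with both ends in $Z$. Then $\sum_g\calE_g\le\calE_Z$.

An edge is \emph{active} if it is not weak, has an end in $U$, and does not lie inside a cluster. Its weight satisfies $p^{-3}<w_e\le\Theta$. Let $I$ be the set of clusters that meet an active edge, and let $\partial$ be the set of vertices of $Z$ that meet one. The active edges form a multigraph $\Gamma$ on $I\cup\partial$, with Laplacian $L_\Gamma$ and form $\calE_\Gamma$. For $x\in I$ we write $m_x$ for the mass of the cluster $x$. Define
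\begin{align}
X(u)&=\sum_{e\ \rm weak}w_e(\nabla_eu)^2+\|u-a\|^2,\label{eq:X}\\
\Phi(a,v)&=\min_{v_I}\Big\{\calE_\Gamma(v)+\sum_{x\in I}m_x(a_x-v_x)^2\Big\}.\label{eq:Phi}
\end{align}
In \eqref{eq:Phi} the values of $v$ on $\partial$ are given, and the minimum is over its values $v_I$ on $I$.

\begin{lemma}\label{l:reduced}
For all $u$,
$$
K(u)\sim X(u)+\min_{v\in\R^Z}\Big\{\calE_Z(v)+\Phi(a,v)+\sum_gm(g)(a_g-v_{c(g)})^2\Big\}.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: contraction of the clusters.} Let $v$ be the minimizer in \eqref{eq:K}, so that $Lv=M(u-v)$. Let $Q\subset U$ be a component of the graph of stiff edges. Then $|Q|<s$, and the edges leaving $Q$ have weight at most $\theta$.

Take an edge $e=\{x,y\}$ inside $Q$ with $v_x>v_y$, and sum the equations over the set $\{z\in Q:v_z\ge v_x\}$. All currents from this set to the rest of $Q$ are nonnegative, and the current through $e$ is one of them. Therefore
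$$
w_e|\nabla_ev|\le\Xi_Q:=\sum_{z\in Q}m_z|u_z-v_z|+\sum_{e'\ {\rm leaving}\ Q}w_{e'}|\nabla_{e'}v|.
$$
The coefficients $m_z$ and $w_{e'}$ here add up to at most $2ps\theta$, and an edge leaves at most two components. The Cauchy--Schwarz inequality gives $\sum_Q\Xi_Q^2\le4ps\theta K(u)$.

Let $v'$ be obtained from $v$ by averaging over each cluster, and put $\zeta=v'-v$. Then $\zeta=0$ on $Z$ and $|\zeta|\le s\,\Xi_Q/\Theta$ on $Q$. Let $\sum'$ denote summation over the edges that do not lie inside a cluster. Those among them that meet $U$ have weight at most $\Theta$. Hence
$$
{\sum_e}'w_e(\nabla_e\zeta)^2+\|\zeta\|^2\le3p\Theta\sum_x\zeta_x^2
\le\frac{12p^2s^4\theta}{\Theta}K(u)=12p^{-2}K(u).
$$
Edges inside clusters do not contribute to $F(u,v')$. The triangle inequality now gives $F(u,v')\le(1+C/p)K(u)$. Up to $\sim$, we may thus restrict the minimum in \eqref{eq:K} to functions that are constant on clusters.

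\emph{Step 2: weak edges.} For every $v$ we have
$$
\sum_{e\ \rm weak}w_e\big(\nabla_e(u-v)\big)^2\le2p^{-2}\|u-v\|^2.
$$
By \eqref{eq:tri}, we may replace $\nabla_ev$ by $\nabla_eu$ on the weak edges.

\emph{Step 3: groups.} Since $m(g)\le p^{14}$, inequality \eqref{eq:poincare} gives
$$
\sum_g\sum_{z\in g}m_z(v_z-v_{c(g)})^2\le p^{-5}\calE_Z(v).
$$
By \eqref{eq:tri}, we may replace $v_z$ by $v_{c(g)}$ in the term $\|u-v\|^2$. This term then becomes
$$
\|u-a\|^2+\sum_{{\rm clusters}\ x}m(x)(a_x-v_x)^2+\sum_gm(g)(a_g-v_{c(g)})^2.
$$
It remains to minimize over the values of $v$ on the clusters. The clusters outside $I$ contribute zero, and those in $I$ give $\Phi$.
\end{proof}

\subsection{Hubs}

Let $M_I=\mathrm{diag}(m_x)_{x\in I}$, and put
$$
H=(L_\Gamma)_{II}+M_I,\qquad W=-(L_\Gamma)_{I\partial},\qquad\nu=M_IH^{-1}W.
$$
The matrix $H$ is a nonsingular M-matrix, so $H^{-1}$, $W$ and $\nu$ have nonnegative entries. The nonnegative vectors
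$$
\varphi=H^{-1}M_I\one,\qquad\psi=H^{-1}W\one
$$
satisfy $\varphi+\psi=\one$. We extend them to $\partial$ by $\varphi=0$ and $\psi=1$. Carrying out the minimization in \eqref{eq:Phi}, we find
$$
\Phi(a,v)=a_I^TM_Ia_I+\sum_{z\in\partial}(W^T\one)_zv_z^2-(M_Ia_I+Wv_\partial)^TH^{-1}(M_Ia_I+Wv_\partial).
$$
This is a Laplacian form in the variables $(a_I,v_\partial)$. Sorting its edges into three types gives
\begin{equation}\label{eq:split}
\Phi(a,v)=\mathcal N(a)+\sum_{x\in I,\,z\in\partial}\nu_{xz}(a_x-v_z)^2+\calE_\partial(v),
\end{equation}
where $\mathcal N$ and $\calE_\partial$ are Laplacian forms on $I$ and on $\partial$, respectively.

We call $d_z=\sum_x\nu_{xz}=(W^T\varphi)_z$ the \emph{load} of $z\in\partial$. It measures how much of the mass of the clusters is attached to $z$. For $S\subset Z$ put $d(S)=\sum_{z\in S\cap\partial}d_z$. Then
\begin{equation}\label{eq:load}
d(Z)=\sum_{x\in I}m_x\psi_x.
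\end{equation}
A group $g$ is \emph{overloaded} if $d(g)>p^{17}$.

Each group has one or more \emph{hubs}. A hub $j$ of the group $g=g_j$ consists of an anchor $z_j\in g$, a mass $\mu_j\ge0$ and a set $S_j\subset g\cap\partial$. They are defined as follows.
\begin{itemize}
\item If $g$ is not overloaded, it has the single hub $(z_j,\mu_j,S_j)=(c(g),m(g),g\cap\partial)$.
\item If $g$ is overloaded, it has the hub $(c(g),m(g),\emptyset)$ and one hub $(z,0,\{z\})$ for each $z\in g\cap\partial$.
\end{itemize}
The sets $S_j$ are disjoint and cover $\partial$. Put
\begin{gather}
b_z=\sum_{x\in I}\nu_{xz}(a_x-a_z),\qquad D_j=\mu_j+d(S_j),\qquad
h_j=a_{g_j}+\frac1{D_j}\sum_{z\in S_j}b_z,\label{eq:h}\\
\sigma_j=\sum_{x\in I,\,z\in S_j}\nu_{xz}(a_x-a_z)^2-D_j(h_j-a_{g_j})^2.\label{eq:sigma}
\end{gather}
Thus $h_j$ is the mean of the value $a_{g_j}$, taken with weight $\mu_j$, and of the values $a_x$, taken with weights $\sum_{z\in S_j}\nu_{xz}$. The total weight is $D_j>0$, and $\sigma_j\ge0$ is the weighted sum of squared deviations from the mean. Define
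\begin{align}
\Lambda(a)&=\mathcal N(a)+\sum_j\sigma_j,\label{eq:Lambda}\\
Y(h)&=\min_{v\in\R^Z}\Big\{\calE_Z(v)+\calE_\partial(v)+\sum_jD_j(h_j-v_{z_j})^2\Big\}.\label{eq:Y}
\end{align}
Being a Schur complement, $Y$ is a Laplacian form in the variables $h_j$. The choice $v=0$ shows that
\begin{equation}\label{eq:Ybound}
Y(h)\le\sum_jD_jh_j^2\quad\mbox{for every vector }h.
\end{equation}

We now replace most of the $h_j$ by quantities that do not depend on the shift. List the vertices of each piece in order of decreasing $\omega$. At every shift, a group is an initial segment of such a list. \emph{Mark} the first segment of each list. Then mark a segment whenever its mass exceeds $1+p^{-2}$ times the mass of the last marked one. Every group $g$ contains a marked segment $g^0$ with $m(g)\le(1+p^{-2})m(g^0)$.

Call a hub \emph{ordinary} if $d(S_j)\le p^{-2}\mu_j$, and \emph{exceptional} otherwise. The \emph{hub value} $\widehat h_j$ is the mass-weighted mean of $u$ over $g_j^0$ if $j$ is ordinary, and $\widehat h_j=h_j$ if $j$ is exceptional.

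\begin{lemma}\label{l:three}
For all $u$ we have $K(u)\sim X(u)+\Lambda(a)+Y(\widehat h)$.
\end{lemma}

\begin{proof}
Insert \eqref{eq:split} into Lemma \ref{l:reduced}. If $g$ is not overloaded, then \eqref{eq:poincare} gives
$$
\sum_{z\in g\cap\partial}d_z(v_z-v_{c(g)})^2\le p^{-2}\calE_g(v).
$$
By \eqref{eq:tri}, we may therefore replace $v_z$ by $v_{z_j}$, for $z\in S_j$, in the middle term of \eqref{eq:split}. For overloaded groups this changes nothing. The terms that belong to the hub $j$ now add up to
$$
\mu_j(a_{g_j}-v_{z_j})^2+\sum_{x\in I,\,z\in S_j}\nu_{xz}(a_x-v_{z_j})^2=\sigma_j+D_j(h_j-v_{z_j})^2.
$$
Minimizing over $v$, we get $K(u)\sim X(u)+\Lambda(a)+Y(h)$.

Let $j$ be an ordinary hub of $g$, so that $\mu_j=m(g)$. Then $h_j$ is also the mean of the values $u_z$, $z\in g$, with weights $m_z$, and of the values $a_x$ with the same weights as before. The weighted sum of squared deviations of this collection is
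$$
V_j=\sigma_j+\sum_{z\in g}m_z(u_z-a_g)^2.
$$
The part of the collection indexed by $g^0$ has mean $\widehat h_j$ and weight $D'\ge(1+p^{-2})^{-2}D_j$. Let $h''$ and $D''$ be the mean and the weight of the rest. Then
$$
V_j\ge\frac{D'D''}{D_j}(h''-\widehat h_j)^2,\qquad h_j-\widehat h_j=\frac{D''}{D_j}(h''-\widehat h_j).
$$
It follows that $D_j(h_j-\widehat h_j)^2\le(D''/D')V_j\le3p^{-2}V_j$. A group has at most one ordinary hub, so these $V_j$ add up to at most $X(u)+\Lambda(a)$. By \eqref{eq:Ybound},
$$
Y(h-\widehat h)\le3p^{-2}\big(X(u)+\Lambda(a)\big),
$$
and \eqref{eq:tri} completes the proof.
\end{proof}

\subsection{Counting over all shifts}

We restore the index $t$ and the original weights. Let $E_t$ be the set of active edges. Let $\ell$ be the largest number of shifts in an interval $[\tau,p^3\Theta\tau]$. Then
$$
\ell\le Cq\log p\le Cp.
$$

\begin{lemma}\label{l:count}
We have $\sum_t|E_t|\le\ell|E|$. The number of marked segments, plus the number of exceptional hubs summed over all shifts, is at most $Cnp^{-2}$.
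\end{lemma}

\begin{proof}
An edge is active only if $p^{-3}t<w_e\le\Theta t$. This holds for at most $\ell$ shifts, which proves the first claim.

Next we bound the total load. If $\psi_x>0$, the cluster $x$ is connected to $\partial$ in $\Gamma$. Every vertex $y$ of this cluster is then connected to $Z_t$ by non-weak edges, so $\omega(y)>p^{-3}t$. Also $\omega(y)\le\theta t$, because $y\notin Z_t$. Hence a vertex contributes to \eqref{eq:load} for at most $\ell$ shifts, and
\begin{equation}\label{eq:total}
\sum_td_t(Z_t)\le np\ell.
\end{equation}
The exceptional hubs are of three kinds.

(i) \emph{Hubs of overloaded groups.} By \eqref{eq:total}, there are at most $n\ell p^{-16}$ overloaded groups over all shifts. Each has at most $p^{13}$ exceptional hubs. This gives at most $n\ell p^{-3}$ hubs.

(ii) \emph{The hub of a group that is not overloaded and has more than $p^6$ vertices.} Here $d(g)>p^{-2}m(g)>p^4$. By \eqref{eq:total}, there are at most $n\ell p^{-3}$ such hubs.

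(iii) \emph{The hub of a group that is not overloaded and has at most $p^6$ vertices.} Here $d(g)>0$, so one of the first $p^6$ vertices of the piece meets an active edge. For a given piece this happens for at most $p^7\ell$ shifts. There are at most $2np^{-12}$ pieces, and hence at most $2n\ell p^{-5}$ such hubs.

Finally, the masses of the segments of a piece lie in $[1,p^{14}]$. So a piece has at most $Cp^2\log p$ marked segments, and there are at most $Cnp^{-10}\log p$ in all. Since $\ell\le Cp$, the second claim follows.
\end{proof}

\section{Efficient implementation}\label{sec:impl}

\subsection{Inexact solution of the reduced problems}

We again fix a shift and scale it to $1$. The form $K$ can be arbitrarily small on slowly varying functions. An error of size $\delta\|a\|^2$ from an inexact inner solve would therefore not be acceptable. For this reason we express $\Lambda$ and $b_z$ through the vector $\nabla a$ of differences along the active edges.

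For functions $\chi$ and $v$ on $I\cup\partial$ define
$$
(R_\chi v)_x=\sum_{e=\{x,y\}}w_e\chi_y(v_x-v_y)\quad(x\in I),\qquad
\calE^\chi(v)=\sum_{e=\{x,y\}}w_e\chi_x\chi_y(v_x-v_y)^2.
$$
The first sum runs over the edges of $\Gamma$ at $x$, and the second over all edges of $\Gamma$. The following identities are checked edge by edge:
\begin{align}
\big(L_\Gamma(\chi v)\big)_x&=v_x(L_\Gamma\chi)_x+(R_\chi v)_x,\qquad x\in I,\label{eq:prod}\\
\calE_\Gamma(\chi v)&=\calE^\chi(v)+\sum_{x\in I\cup\partial}\chi_x(L_\Gamma\chi)_xv_x^2.\label{eq:ground}
\end{align}

\begin{lemma}\label{l:diff}
For every function $v$ on $I\cup\partial$,
\begin{equation}\label{eq:Ebd}
\calE_\partial(v)=\calE^\psi(v)-(R_\psi v)^TH^{-1}R_\psi v.
\end{equation}
Moreover,
\begin{align}
b_z&=\sum_{x\in I}W_{xz}\big[\varphi_x(a_x-a_z)-(H^{-1}R_\varphi a)_x\big],\label{eq:b}\\
\Lambda(a)&=\calE_\Gamma(a)-(R_\one a)^TH^{-1}R_\one a-\calE_\partial(a)-\sum_j\frac1{D_j}\Big(\sum_{z\in S_j}b_z\Big)^2.\label{eq:Ldiff}
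\end{align}
\end{lemma}

\begin{proof}
We have $(L_\Gamma\psi)_x=-m_x\psi_x$ on $I$ and $(L_\Gamma\psi)_z=d_z$ on $\partial$. In the minimum that defines $\Phi(0,v)$, write the unknown as $\psi v+\zeta$ with $\zeta$ supported on $I$. By \eqref{eq:prod} and \eqref{eq:ground}, the functional equals
$$
\calE^\psi(v)+\sum_zd_zv_z^2+2\zeta^TR_\psi v+\zeta^TH\zeta.
$$
On the other hand, \eqref{eq:split} gives $\Phi(0,v)=\sum_zd_zv_z^2+\calE_\partial(v)$. Minimization over $\zeta$ proves \eqref{eq:Ebd}.

Identity \eqref{eq:prod} with $\chi=\varphi$ gives $H(\varphi a)_I=M_Ia_I+R_\varphi a$. Since $b_z=(W^TH^{-1}M_Ia_I)_z-(W^T\varphi)_za_z$, we obtain \eqref{eq:b}.

Finally, the substitution $v_I=a_I+\zeta$ in \eqref{eq:Phi} shows that
$$
\Phi(a,a)=\calE_\Gamma(a)-(R_\one a)^TH^{-1}R_\one a.
$$
Together with \eqref{eq:split} and \eqref{eq:h}--\eqref{eq:Lambda}, this gives \eqref{eq:Ldiff}.
\end{proof}

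Fix a small $\delta>0$. In \eqref{eq:Ebd}--\eqref{eq:Ldiff} replace $H^{-1}$ by the operator $\approx_\delta H^{-1}$ of Lemma \ref{l:tools}(c). Replace $\varphi$ and $\psi$ by stored vectors that are correct to within $\delta$ in each entry, and compute $d_z$ and $D_j$ from them. Denote the resulting form by $\widetilde\Lambda$. Let $\widetilde h$ be the vector $\widehat h$ with its exceptional entries computed in the same way from \eqref{eq:h} and \eqref{eq:b}.

\begin{lemma}\label{l:inexact}
Let $\delta=p^{-C_1}$ with a sufficiently large absolute constant $C_1$. Then
$$
K(u)\sim X(u)+\widetilde\Lambda(a)+Y(\widetilde h),\qquad Y(\widetilde h)\le2K(u).
$$
Given the cell means, one can apply the matrix of $\widetilde\Lambda$ and compute the exceptional entries of $\widetilde h$ in $O(|E_t|\log p)$ operations.
\end{lemma}

\begin{proof}
By Lemma \ref{l:diff}, $\Lambda$ is a quadratic form in $\nabla a$, and $(h_j-a_{g_j})_j$ is a linear function of $\nabla a$. Only hubs with $S_j\ne\emptyset$ occur in these expressions. Their matrices are sums of a bounded number of products, each with a bounded number of factors. Every factor is either $H^{-1}$ or a sparse matrix with $O(|E_t|)$ entries built from $w$, $\varphi$, $\psi$ and $D_j^{-1}$. This proves the bound on the cost.

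The degrees in $\Gamma$ and the sizes $|S_j|$ are at most $ps$. The weights lie in $[p^{-3},\Theta]$, and $0\le\varphi,\psi\le1$. The equation $H\varphi=M_I\one$ gives $\varphi_x\ge m_x/H_{xx}\ge p^{-C}$ on $I$. Therefore
\begin{equation}\label{eq:lower}
d_z\ge p^{-C}\quad(z\in\partial),\qquad D_j\ge p^{-C}.
\end{equation}
Also $D_j\le p^C$ and $H\ge\bI$. Hence every factor has Euclidean norm at most $p^C$, and it is perturbed by at most $p^C\delta$ in that norm. It follows that
$$
|\widetilde\Lambda(a)-\Lambda(a)|+\sum_jD_j(\widetilde h_j-\widehat h_j)^2\le p^C\delta\,|\nabla a|^2,
$$
with $C$ independent of $C_1$.

Let $v$ be the minimizer in \eqref{eq:K}, and write $a=v+(u-v)+(a-u)$. Active edges are not weak, and $\|u-a\|^2\le2K(u)$ by Lemma \ref{l:reduced}. Thus
$$
|\nabla a|^2\le3\big(p^3K(u)+2p\|u-v\|^2+2p\|u-a\|^2\big)\le Cp^3K(u).
$$
Choose $C_1$ so that the total perturbation is at most $p^{-2}K(u)$. The claims then follow from Lemma \ref{l:three}, \eqref{eq:Ybound} and \eqref{eq:tri}.
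\end{proof}

\subsection{The algorithm and its cost}\label{sec:cost}

We prove the first part of Theorem \ref{th:sum}. The three terms of Lemma \ref{l:inexact} are summed over the shifts separately.

\emph{The terms $X_t$.} The contributions of the weak edges add up to one Laplacian form on $(V,E)$. To treat the terms $\|u-a_t\|^2$ we use two binary forests of subsets of $V$. The first records the merging of components when all edges are inserted in order of decreasing weight. The second builds the initial segments of the pieces, one vertex at a time. Each forest has fewer than $2n$ nodes. Every cluster, at every shift, is a node of the first forest, and every group is a node of the second.

The means $\bar u_Q$ over all nodes $Q$ are computed from the leaves upwards in $O(n)$ operations. If $Q$ has children $Q_1$ and $Q_2$, the weighted sum of squared deviations of $u$ on $Q$ equals the corresponding sums on $Q_1$ and $Q_2$ plus
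$$
\frac{m(Q_1)m(Q_2)}{m(Q)}(\bar u_{Q_1}-\bar u_{Q_2})^2.
$$
Hence there are coefficients $\beta_e,\beta_Q\ge0$, independent of $u$, such that
\begin{equation}\label{eq:Xsum}
\sum_t\rho_tX_t(u)=\sum_{e\in E}\beta_e(\nabla_eu)^2+\sum_Q\beta_Q(\bar u_{Q_1}-\bar u_{Q_2})^2.
\end{equation}
The last sum runs over the internal nodes of both forests.

\emph{The terms $\widetilde\Lambda_t$.} If $E_t=\emptyset$, then $\widetilde\Lambda_t=0$ and there are no exceptional hubs. Such shifts are never visited. By Lemmas \ref{l:count} and \ref{l:inexact}, the other shifts together cost
$$
O(\ell|E|\log p)=O(q|E|\log^2p).
$$

\emph{The terms $Y_t$.} Introduce one variable for each marked segment, shared by all shifts, and one variable for each exceptional hub of each shift. Let $\mathbf h(u)$ be the vector of their values. Every entry of every $\widetilde h_t$ is an entry of $\mathbf h(u)$. Therefore
$$
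\sum_t\rho_tY_t(\widetilde h_t)=\mathcal Y(\mathbf h(u))
$$
for a single Laplacian form $\mathcal Y$. By Lemma \ref{l:count}, it has at most $Cnp^{-2}\le Cn\eps^2$ variables. Lemma \ref{l:tools}(a) provides a Laplacian form $\widetilde{\mathcal Y}\approx_{\eps/10}\mathcal Y$ with $O(n)$ edges.

We now define
\begin{equation}\label{eq:B}
\mathcal B(u)=\sum_t\rho_tX_t(u)+\sum_t\rho_t\widetilde\Lambda_t(a_t)+\widetilde{\mathcal Y}(\mathbf h(u)).
\end{equation}
By Lemma \ref{l:inexact}, $\mathcal B$ differs from $\sum_t\rho_tK_t$ by a relative error of at most $C/p+2(e^{\eps/10}-1)$. For large $C_0$ this is less than $\eps/2$, so $\mathcal B\approx_\eps\sum_t\rho_tK_t$.

\begin{algorithm}[Multiplication by the matrix of $\mathcal B$]\label{alg:apply}\rm\
\begin{enumerate}
\item Compute the means of $u$ over the nodes of both forests.
\item For each shift with $E_t\ne\emptyset$, form $\nabla a_t$ and the exceptional hub values.
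\item Multiply the differences in \eqref{eq:Xsum} by $\beta_e$ and $\beta_Q$. Multiply each $\nabla a_t$ by the matrix of $\rho_t\widetilde\Lambda_t$, and $\mathbf h(u)$ by the matrix of $\widetilde{\mathcal Y}$.
\item Apply to these results the transposes of the linear maps that produced their inputs, in reverse order, and add.
\end{enumerate}
\end{algorithm}

A transposed step costs the same as the step itself, up to a constant factor. The total is $O(n+q|E|\log^2p)$ operations, as claimed.

\subsection{The setup}

It remains to compute the data used in \eqref{eq:B}. The pieces, the forests and the marked segments require $O((n+|E|)\log n)$ operations. For each shift, the cells, the graph $\Gamma$ and the contributions to $\beta_e$ and $\beta_Q$ are found in $O(n+|E|)$ operations. The preconditioner for $H$ comes from Lemma \ref{l:tools}(c).

After $O(\log(np))$ iterations we know $\varphi$ and $\psi$ to within $\delta^2$ in each entry. By \eqref{eq:lower}, this gives $d_z$ and $D_j$ with relative error $O(1/p)$. We use the computed loads to decide which groups are overloaded and which hubs are ordinary. This moves the thresholds by a factor of at most two, which affects only the constants in Lemmas \ref{l:three} and \ref{l:count}.

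To approximate $Y$ by Lemma \ref{l:tools}(b), we must replace the dense form $\calE_\partial$ by the Schur complement of a sparse one. Put $\chi=\delta+(1-\delta)\psi$ and
$$
\calE'_\partial(v)=\min_{v_I}\calE^\chi(v).
$$

\begin{lemma}\label{l:setup}
For all $a$ and $v$ we have $\calE_\partial(v)\le\calE'_\partial(v)\le\calE_\partial(v)+p^C\delta\,\Phi(a,v)$, with $C$ independent of $C_1$.
\end{lemma}

\begin{proof}
The first inequality follows from $\chi\ge\psi$ and \eqref{eq:Ebd}. For the second, extend $v$ to $I$ by the minimizer in \eqref{eq:Phi}. Then $|\nabla v|^2\le p^3\Phi(a,v)$. Let $\zeta$ be supported on $I$. On $I$ we have $-(L_\Gamma\chi)_x=(1-\delta)m_x\psi_x\le m_x\chi_x$, so \eqref{eq:ground} gives $\calE^\chi(\zeta/\chi)\le\zeta^TH\zeta$. Hence
$$
\calE'_\partial(v)\le\calE^\chi(v+\zeta/\chi)\le\calE^\chi(v)+2\zeta^TR_\chi v+\zeta^TH\zeta.
$$
The minimum of the right-hand side over $\zeta$ is the expression \eqref{eq:Ebd} with $\chi$ in place of $\psi$. Since $|\chi-\psi|\le\delta$, the bounds in the proof of Lemma \ref{l:inexact} show that it differs from $\calE_\partial(v)$ by at most $p^C\delta|\nabla v|^2$.
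\end{proof}

For large $C_1$, replacing $\calE_\partial$ by $\calE'_\partial$ in \eqref{eq:split} changes $\Phi$ only up to $\sim$. The proofs of Lemmas \ref{l:three} and \ref{l:inexact} therefore remain valid if $Y$ is defined with $\calE'_\partial$, while $\Lambda$ and $h$ are left unchanged. With this definition, $Y$ is the Schur complement onto the hubs of
$$
\calE_Z(v)+\calE^\chi(v)+\sum_jD_j(h_j-v_{z_j})^2.
$$
This is a Laplacian form in $(h,v_Z,v_I)$ with $O(n+|E|)$ edges. Because $\chi\ge\delta$, all of its weights are known with relative error $O(1/p)$.

For each shift we apply Lemma \ref{l:tools}(b) with accuracy $\eps/40$. We add the results, with the weights $\rho_t$, on the variables $\mathbf h$. Then we apply Lemma \ref{l:tools}(a) once, again with accuracy $\eps/40$. This produces $\widetilde{\mathcal Y}$ within the setup cost stated in Theorem \ref{th:sum}, and the proof of that theorem is complete. \qed

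\section{Multi-step inversion}\label{sec:inverse}

Lemma \ref{l:rational} and Theorem \ref{th:sum}, each used with accuracy $\eps/4$, together with \eqref{eq:cover}, give the matrix $B$ of Theorem \ref{th:main}. Here $q\le C\log(1/\eps)$, so
$$
q\log^2(\Delta q/\eps)\le C\log^2\!\Delta\,\log^3(1/\eps).
$$
A preconditioned iteration with $B$ would cost one more factor $\log(1/\eps)$. We avoid this factor by doubling the number of correct digits in each step. The starting point is the observation made in {\bf A3}.

\begin{lemma}\label{l:start}
There is a symmetric $G_0\approx_{1/25}\bA^{-\alpha}$ that is applied in $O(N)$ operations. It can be set up, with high probability, in $\nnz\cdot\log^C(N\Delta\kappa)$ operations.
\end{lemma}

\begin{proof}
Take $r$ from Lemma \ref{l:rational} with accuracy $1/100$, and let $\mathcal R$ be the matrix of $\sum_t\rho_tK_t$. It is the Schur complement onto $u$ of the Laplacian form $\sum_t\rho_tF_t(u,v_t)$. Lemma \ref{l:tools}(b) gives a sparse Laplacian $\mathcal R'\approx_{1/100}\mathcal R$. Put $\gamma=\lambda_-^\alpha/100$ and apply Lemma \ref{l:tools}(c) to $H=\mathcal R'+\gamma M$. Then
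$$
G_0:=\bM^{1/2}J^TH^\sharp J\bM^{1/2}\approx_{2/100}\big(r(\bA)+\gamma\bI\big)^{-1}\approx_{2/100}\bA^{-\alpha}.
$$
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{th:main}]
Put $\eps_i=\frac14\,2^{-2^i}$, so that $\eps_0=1/8$ and $\eps_{i+1}=4\eps_i^2$. Let $B_i$ be the matrix $B$ constructed above for the accuracy $\eps_i^2$. Define the symmetric matrices
\begin{equation}\label{eq:newton}
G_{i+1}=G_i(2\bI-B_iG_i).
\end{equation}
Write $\bA^{\alpha/2}G_i\bA^{\alpha/2}=\bI+T_i$ and $\bA^{-\alpha/2}B_i\bA^{-\alpha/2}=\bI+T_i'$. In the spectral norm, $\|T_0\|_2\le\eps_0$ and $\|T_i'\|_2\le\eps_i^2$. Formula \eqref{eq:newton} gives
$$
T_{i+1}=-T_i^2-(\bI+T_i)T_i'(\bI+T_i).
$$
By induction, $\|T_{i+1}\|_2\le\eps_i^2+(9/8)^2\eps_i^2\le\eps_{i+1}$.

One application of $G_{i+1}$ uses two applications of $G_i$ and one of $B_i$. The costs $c_i$ therefore satisfy
$$
c_0\le CN,\qquad c_{i+1}\le2c_i+C\,8^i\,\nnz\log^2\!\Delta.
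$$
Hence $c_i\le C\,8^i\,\nnz\log^2\!\Delta$. Take $G=G_i$ for the first $i$ with $\eps_i\le\eps$. Then \eqref{eq:goal} holds and $2^i\le C\log(1/\eps)$, which gives the stated cost.

The setup constructs $G_0$ and the matrices $B_0,\dots,B_{i-1}$, whose tolerances are all at least $\eps^2$. Its cost follows from Lemmas \ref{l:rational} and \ref{l:start} and Theorem \ref{th:sum}.
\end{proof}

\begin{remark}\rm
The proof uses only the positivity of the measure $\rho$. Theorem \ref{th:main} thus holds with $\lambda^\alpha$ replaced by any nonzero complete Bernstein function
$$
\phi(\lambda)=c_0+c_1\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+t}\,d\rho(t),\qquad c_0,c_1\ge0.
$$
The bound on the setup then assumes that the nodes and weights in Lemma \ref{l:rational} are supplied. The first two terms are applied exactly. In Lemma \ref{l:start} one adds $c_0M+c_1L$ to $H$ and takes $\gamma=\phi(\lambda_-)/100$. Examples are $\log(\bI+\bA)$, positive combinations of powers in $(0,1)$, and the matrices $\bI+\tau\bA^\alpha$ of implicit time stepping, uniformly in $\tau>0$.
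\end{remark}

\section{Concluding remarks}

For sparse diagonally dominant SPD matrices, the system $\bA^\alpha\bfu=\bff$ has a solver that is optimal and robust in the sense used for $\alpha=1$. After the setup, the work per unknown depends only on the sparsity and on the number of digits requested, and it is polynomial in the latter.

The result is a complexity bound in exact arithmetic. The exponents in Section \ref{sec:decomp} were chosen to keep the proof short, and they lead to large constants. We report no numerical tests and do not claim that the present form of the method is faster than BURA at practical sizes. The setup is not of linear cost, so the gain concerns repeated solves with one matrix. The power of $1/\eps$ in the setup comes only from the sparsification routines of Lemma \ref{l:tools}.

Strongly varying masses, consistent mass matrices and stiffness matrices that are not diagonally dominant are outside the linear bound proved here. If $c_1\bA\le\bA'\le c_2\bA$ and $\bA$ satisfies Assumption \ref{as:main}, then the L\"owner--Heinz inequality shows that $G$ is a preconditioner for $(\bA')^\alpha$ with condition number at most $3(c_2/c_1)^\alpha$. We do not know whether every such sparse $\bA'$ admits an accurate solver of the same complexity, or whether the exponent $3$ of the logarithm can be lowered.

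\end{document}
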